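# A SHORT PROOF OF THE LYAPUNOV CONTRACTION FOR DP-C4 VIA MONOTONICITY OF COUPLED CLIPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DP-C4 is a variance-reduced method for private optimization that clips gradient differences at adaptive thresholds. Its main convergence theorem says that, for strongly convex losses, a Lyapunov function contracts linearly until a prescribed accuracy is reached. We give a one-page proof with the same Lyapunov function, step sizes and rate. The key observation is that clipped gradient differences remain monotone, which controls the distance from the iterate to the anchor by a one-step induction. The original argument needs a global gradient bound, which no strongly convex function on $\mathbb R^d$ has. Ours needs only a second-moment bound along the run, and we verify this bound for all small step sizes. We also show that one constant must be read as its positive part once the global bound is removed.

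## 1 INTRODUCTION

**Background:** Private stochastic gradient methods clip each sample's contribution and add Gaussian noise (Abadi et al., 2016). With a fixed threshold, the resulting bias can persist near a solution (Koloskova et al., 2023). One remedy is to clip gradient differences, which shrink as the method converges (Murata & Suzuki, 2023; Malinovsky et al., 2023). DP-C4 (Anonymous, n.d.), hereafter *the source*, combines this remedy with loopless SVRG (Kovalev et al., 2020).

The main result of the source, its Theorem 1, is a Lyapunov contraction in the strongly convex case. Its proof, the only one we know, splits the samples into four sets and introduces two clipping probabilities. It then bounds two different moments of the estimator and unrolls the history of the anchor. Two of these steps use a global gradient bound, an assumption known to contradict strong convexity (Nguyen et al., 2018). Read literally, the theorem is therefore vacuously true, but this says nothing about the algorithm. We ask instead:

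*Is there a short proof of the same contraction from hypotheses that can be satisfied?*

**Our Contributions:** We give such a proof.

- **A Shorter Argument**: Besides a bias bound and one second-moment bound, we need only the sign of one inner product. No sample partitions, clipping probabilities, function values or unrolled sums appear.
- **The Same Conclusion from Less**: We keep the constants of the source and replace its gradient bound by a moment bound. We also quantify what happens when its accuracy condition fails with positive probability.

The Lyapunov function, the form of the bias estimate, and the idea of charging an $O(\eta)$ anchor lag to the tolerance come from the source. The cancellation of the anchor terms is due to Kovalev et al. (2020). Using monotonicity to control drift is familiar from federated optimization (Karimireddy et al., 2020; Hou et al., 2021). What we add is that this mechanism survives coupled clipping at every threshold and gives exactly the constant required.

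A later version of DP-C4 appeared at ICML 2026. We have seen only its abstract, and all comparisons refer to the anonymous manuscript. We do not treat its nonconvex or privacy results, or the variant DP-C4$^+$.

## 2 PRELIMINARIES

### 2.1 Problem Setup and Assumptions

**Problem Setup:** Let $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, with minimizer $x^\star$. We write $t_+=\max\{t,0\}$ and

$$D(z):=\frac1N\sum_{i=1}^N\|\nabla f_i(z)-\nabla f_i(x^\star)\|^2 .$$

**Assumption 2.1 ($L$-Smoothness)** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2 ($\mu$-Strong Convexity)** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.3 (Bounded Variance)** $\|\nabla f_i(z)-\nabla f(z)\|\le\tau$ for all $i$ and $z$.

These are Assumptions 3.2–3.4 of the source. We use one textbook fact (Nesterov, 2004, Section 2.1). If $h$ is $L$-smooth and $\mu$-strongly convex, then

$$\langle\nabla h(y)-\nabla h(z),y-z\rangle\ge\max\Big\{\mu\|y-z\|^2,\ \tfrac1L\|\nabla h(y)-\nabla h(z)\|^2\Big\}. \tag{1}$$

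In particular, $\|\nabla h(y)-\nabla h(z)\|\ge\mu\|y-z\|$. This applies to every average of the $f_i$.

### 2.2 The DP-C4 Iteration

Let $\mathrm{clip}(u,c)=\min\{1,c/\|u\|\}\,u$, with $\mathrm{clip}(0,c)=0$. Fix $x^0=w^0$, a step size $\eta>0$ and $p\in(0,1]$. Step $k$ draws a uniform mini-batch $S$ of fixed size and computes

$$\begin{aligned}
\Delta_i^k&=\nabla f_i(x^k)-\nabla f_i(w^k),\\
g_1^k&=\frac1{|S|}\sum_{i\in S}\mathrm{clip}(\Delta_i^k,C_{1k}), & C_{1k}&=C_1\Big\|\frac1{|S|}\sum_{i\in S}\Delta_i^k\Big\|,\\
g_2^k&=\frac1N\sum_{i=1}^N\mathrm{clip}(\nabla f_i(w^k),C_{2k}), & C_{2k}&=C_2\|\nabla f(w^k)\|.
\end{aligned}$$

These are the uncapped thresholds for which the source states its theorem (Section 3.4 there). With standard Gaussian vectors $\xi_1^k,\xi_2^k$, set $\tilde g^k=g_1^k+g_2^k+\sigma_1C_{1k}\xi_1^k+\sigma_2C_{2k}\xi_2^k$ and

$$x^{k+1}=x^k-\eta\tilde g^k,\qquad w^{k+1}=\begin{cases}x^k&\text{with probability }p,\\ w^k&\text{otherwise.}\end{cases} \tag{2}$$

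All batches, Gaussian vectors and coins are independent. We write $\mathbb E_k$ for expectation given $(x^k,w^k)$.

## 3 THE LYAPUNOV CONTRACTION

### 3.1 High-Level Idea

Fix a tolerance $e>0$ and clipping factors $C_1>0$ and $C_2\ge\tau/e+1$. Put

$$N_1:=8L^2C_1^2(d\sigma_1^2+1),\qquad N_2:=4C_2^2(d\sigma_2^2+1),\qquad \kappa:=(L-C_1\mu)_+ .$$

Two estimates follow directly from the definition of clipping. All proofs are in Appendix A.

**Lemma 1 (Second Moment and Bias).** *Under Assumptions 2.1–2.3,*

$$\mathbb E_k\|\tilde g^k\|^2\le N_1\|x^k-x^\star\|^2+N_1\|w^k-x^\star\|^2+N_2\|\nabla f(w^k)\|^2, \tag{3}$$

$$\beta^k:=\|\mathbb E_k\tilde g^k-\nabla f(x^k)\|\le\kappa\|x^k-w^k\|+\tau\,1_{\{\|\nabla f(w^k)\|\le e\}}. \tag{4}$$

It remains to show that the lag $x^k-w^k$ is of order $\eta$. By (1), $\langle\Delta_i^k,x^k-w^k\rangle\ge0$. Clipping multiplies $\Delta_i^k$ by a nonnegative number, so for any threshold

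$$\langle g_1^k,\,x^k-w^k\rangle\ge0. \tag{5}$$

Thus, to first order in $\eta$, only the anchor term can increase the mean-square lag, while the coin removes a fraction $p$ of it. To quantify this, we use the following condition in place of the source's global bound $\|\nabla f_i\|\le G$, which implies it.

**Assumption 3.1 (Bounded Moments up to Time $k$)** $\mathbb E\|\nabla f(x^j)\|^2\le G^2$ for $0\le j\le k$.

By (3) and induction, all iterates have finite second moments. Hence such a $G$ exists for every $k$.

**Lemma 2 (Anchor Lag).** *Under Assumptions 2.1–2.3 and 3.1, with $M:=G\sqrt{2N_1/\mu^2+N_2}$,*

$$\mathbb E\|x^k-w^k\|^2\le(\eta M/p)^2 .$$

### 3.2 Convergence Analysis

Let $H(z):=N_1\|z-x^\star\|^2+N_2D(z)$. The Lyapunov function of the source is

$$\Phi^k:=\mathbb E\|x^k-x^\star\|^2+\frac{2\eta^2}{p}\,\mathbb EH(w^k).$$

Define

$$A:=\frac{2\kappa GM}{p\mu e^2}=\frac{4G^2}{pe^2\mu^2}(L-C_1\mu)_+\sqrt{4L^2C_1^2(d\sigma_1^2+1)+\mu^2C_2^2(d\sigma_2^2+1)},$$

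$$q:=\max\Big\{1-\mu\eta+(3N_1+A)\eta^2,\ 1-\frac p2\Big\}.$$

**Theorem 1 (Strongly Convex Case).** *Let Assumptions 2.1–2.3 and 3.1 hold, with $C_1>0$, $C_2\ge\tau/e+1$ and $\eta<\min\{\frac{\mu}{3N_1+A},\frac1{2LN_2}\}$. If $\min\{\|\nabla f(w^k)\|,\|x^k-x^\star\|\}>e$ almost surely, then*

$$\Phi^{k+1}\le q\,\Phi^k<\Phi^k. \tag{6}$$

*More generally, if only $\mathbb E\|x^k-x^\star\|^2\ge e^2$, then*

$$\Phi^{k+1}\le q\,\Phi^k+R^k,\qquad R^k:=2\eta\tau\,\mathbb E\big[\|x^k-x^\star\|\,1_{\{\|\nabla f(w^k)\|\le e\}}\big]. \tag{7}$$

Inequality (6) is the source's Theorem 1. Two points of its formulation need comment.

**The accuracy condition:** The source applies this condition inside full expectations, so we state it as holding almost surely. Under Gaussian noise that is a severe requirement, and (7) dispenses with it.

**The sign of $A$:** The source prints $L-C_1\mu$ without the positive part, and its proof treats this number as nonnegative (last step of its display (19)). For $C_1\le L/\mu$, our constants are identical to the printed ones. For $C_1>L/\mu$, our theorem has $A=0$, whereas the printed $A$ is negative.

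The printed statement still holds in that case, but only because its hypotheses conflict: they give $\mu\|z-x^\star\|\le\|\nabla f(z)\|\le G$ for every $z\in\mathbb R^d$. Appendix B shows that (6) with negative $A$ is false when $G$ bounds only the gradients along the run.

The same computation shows that a single $G$ works for all $k$ when the step size is small. This is not needed for Theorem 1.

**Corollary 1 (No Gradient Bound).** *Let Assumptions 2.1–2.3 hold, with $C_1>0$ and $C_2\ge\tau/e+1$. Put $b:=4\tau e/\mu^2+e^2$ and $G^2:=L^2(\|x^0-x^\star\|^2+b)$. There is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $k$, Assumption 3.1 holds and*

$$\mathbb E\|x^k-x^\star\|^2\le\Phi^k\le(1-\mu\eta/2)^k\|x^0-x^\star\|^2+b. \tag{8}$$

## 4 CONCLUSION

Coupled clipping introduces bias but preserves monotonicity. This keeps the iterate within $O(\eta/p)$ of its anchor in root mean square. One application of Cauchy–Schwarz then makes the coupled bias a second-order term in the usual loopless SVRG computation, with no pointwise bound on the gradients.

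## REFERENCES

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *ACM CCS*, 2016.

Anonymous. DP-C4: Eliminating solution bias in differentially private optimization via coupled clipping with adaptive thresholds. Manuscript under double-blind review, n.d. Later version: Eliminating solution bias in differentially private optimization, *ICML*, 2026, icml.cc/virtual/2026/poster/63734.

C. Hou, K. K. Thekumparampil, G. Fanti, and S. Oh. Efficient algorithms for federated saddle point optimization. *arXiv:2102.06333*, 2021.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *arXiv:2305.01588*, 2023.

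D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020.

G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. *arXiv:2311.14127*, 2023.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. In *ICML*, 2023.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. In *ICML*, 2018.

## A PROOFS OF CONVERGENCE ANALYSIS

### A.1 Proof of Lemma 1

Given $x^k,w^k$ and $S$, the noises are independent and centered, and $\|g_1^k+g_2^k\|\le C_{1k}+C_{2k}$. So the conditional second moment of $\tilde g^k$ is at most

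$$(2+d\sigma_1^2)C_{1k}^2+(2+d\sigma_2^2)C_{2k}^2 .$$

Smoothness gives $C_{1k}^2\le2C_1^2L^2(\|x^k-x^\star\|^2+\|w^k-x^\star\|^2)$, and (3) follows.

Without clipping, the estimator would have mean $\nabla f(x^k)$. Clipping at level $c$ moves a vector $u$ by $(\|u\|-c)_+$, and for every $i$,

$$\|\Delta_i^k\|-C_{1k}\overset{(a)}{\le}(L-C_1\mu)\|x^k-w^k\|,\qquad \|\nabla f_i(w^k)\|-C_{2k}\overset{(b)}{\le}\tau\Big(1-\frac{\|\nabla f(w^k)\|}{e}\Big).$$

Step (a) uses smoothness and (1) for the batch average. Step (b) uses Assumption 2.3 and $C_2-1\ge\tau/e$. Averaging the positive parts gives (4). □

### A.2 Proof of Lemma 2

By (2), the law of $w^{j+1}$ is a mixture of those of $x^j$ and $w^j$. Hence $\mathbb E\|\nabla f(w^j)\|^2\le G^2$ for $j\le k$. Since $\mu\|z-x^\star\|\le\|\nabla f(z)\|$, (3) gives $\mathbb E\|\tilde g^j\|^2\le M^2$. Also $\mathbb E\|g_2^j\|^2\le C_2^2G^2\le M^2/4$.

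Put $u^j=x^j-w^j$ and $\rho=\eta M/p$. Then $u^0=0$. The next lag $u^{j+1}$ is $-\eta\tilde g^j$ with probability $p$, and $u^j-\eta\tilde g^j$ otherwise. If $j<k$ and $\mathbb E\|u^j\|^2\le\rho^2$, then

$$\begin{aligned}
\mathbb E\|u^{j+1}\|^2&=(1-p)\,\mathbb E\big[\|u^j\|^2-2\eta\langle g_1^j+g_2^j,u^j\rangle\big]+\eta^2\,\mathbb E\|\tilde g^j\|^2\\
&\overset{(a)}{\le}(1-p)(\rho^2+\eta M\rho)+\eta^2M^2=(1-p)(1+p)\rho^2+p^2\rho^2=\rho^2 .
\end{aligned}$$

Step (a) drops $g_1^j$ by (5) and applies Cauchy–Schwarz to $g_2^j$. □

### A.3 Proof of Theorem 1

Write $x=x^k$, $w=w^k$ and $a=\|x-x^\star\|$. Apply (1) to each $f_i$ at $(x,x^\star)$, add its two bounds, and average over $i$. Since $1/L\ge2\eta N_2$, this gives

$$2\eta\langle\nabla f(x),x-x^\star\rangle\ge\mu\eta a^2+2\eta^2N_2D(x)=(\mu\eta-2N_1\eta^2)a^2+2\eta^2H(x).$$

By Jensen's inequality, $\|\nabla f(w)\|^2\le D(w)$, so (3) yields $\mathbb E_k\|\tilde g^k\|^2\le N_1a^2+H(w)$. The two updates in (2) therefore satisfy

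$$\begin{aligned}
\mathbb E_k\|x^{k+1}-x^\star\|^2&\le(1-\mu\eta+3N_1\eta^2)a^2-2\eta^2H(x)+\eta^2H(w)+2\eta\beta^ka,\\
\tfrac{2\eta^2}{p}\,\mathbb E_kH(w^{k+1})&=2\eta^2H(x)+(1-p)\tfrac{2\eta^2}{p}H(w).
\end{aligned}$$

By (4), Cauchy–Schwarz, Lemma 2 and $\mathbb Ea^2\le G^2/\mu^2$,

$$2\eta\,\mathbb E[\beta^ka]\le2\eta\kappa\cdot\frac{\eta M}{p}\cdot\frac G\mu+R^k=A\eta^2e^2+R^k .$$

Add the two lines and take expectations. The terms $H(x)$ cancel, leaving

$$\Phi^{k+1}\le(1-\mu\eta+3N_1\eta^2)\,\mathbb Ea^2+\Big(1-\frac p2\Big)\frac{2\eta^2}{p}\,\mathbb EH(w)+A\eta^2e^2+R^k. \tag{9}$$

If $e^2\le\mathbb Ea^2$, this gives (7). Under the almost sure condition we also have $R^k=0$ and $\Phi^k>0$. The step-size bound gives $q<1$, which proves (6). □

### A.4 Proof of Corollary 1

The constants $G,M,A$ do not depend on $\eta$. Choose $\eta_0$ so that every $\eta\le\eta_0$ satisfies

$$\eta<\min\Big\{\frac{\mu}{6N_1},\frac p\mu,\frac1{2LN_2}\Big\},\qquad \eta\Big(Ae^2+\frac{2\tau M}{p}\Big)\le\frac{\mu e^2}{2},\qquad \frac{2\eta^2}{p}H(x^0)\le b.$$

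The last condition gives (8) at time $0$. Suppose (8) holds up to time $k$. Smoothness then gives Assumption 3.1. So (9) applies, since its derivation used no accuracy condition and only $\eta\le1/(2LN_2)$.

On the event $\|\nabla f(w^k)\|\le e$, we have $\|x^k-x^\star\|\le e/\mu+\|x^k-w^k\|$. By Lemma 2, $R^k\le2\eta\tau(e/\mu+\eta M/p)$. Substituting into (9) yields

$$\Phi^{k+1}\le(1-\mu\eta/2)\,\Phi^k+(\mu\eta/2)\,b,$$

which gives (8) at time $k+1$. □

## B NECESSITY OF THE POSITIVE PART

Take $d=N=1$ and $f(x)=x^2/2$, so that $L=\mu=1$ and $\tau=0$. Let

$$\sigma_1=\sigma_2=0,\quad C_1=2,\quad C_2=1,\quad p=\tfrac14,\quad e=\tfrac56,\quad \eta=\tfrac1{10},\quad x^0=w^0=1.$$

Nothing is clipped and $x^k=0.9^k$, so $G=1$ bounds every gradient along the run. The accuracy condition holds at $k=0$.

Here $N_1=32$ and $N_2=4$. Without the positive part, $A=-\frac{576}{25}\sqrt{17}$, so $1<3N_1+A<1.01$. The step size is then admissible, and the claimed factor is $q<0.92$. But $w^1=1$ for both outcomes of the coin, so

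$$\frac{\Phi^1}{\Phi^0}=\frac{0.81+2.88}{1+2.88}>0.95 .$$

Hence (6) fails with the negative value of $A$.
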